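# Multichannel Sparse Blind Deconvolution from Polylogarithmically Many Channels under Generic Sparsity Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multichannel sparse blind deconvolution (MCS-BD), one observes $p$ circular convolutions of an unknown kernel with unknown sparse inputs of size $n$. For Bernoulli–Gaussian inputs of constant density, published guarantees for efficient algorithms need polynomially many channels. Qu, Li and Zhu conjectured that $\mathrm{polylog}(n)$ are enough. We attain this sample size, with a different algorithm, when the Bernoulli rate varies with position according to a generic unknown profile.

From noiseless data, every invertible kernel is recovered exactly, up to scale and shift, in polynomial time. In dimension at least two, $O(\log n)$ channels suffice for each continuous profile with no translation symmetry. In dimension one, $O(\log^2 n)$ suffice for each $C^2$ profile with different values at its two ends. We also treat deterministic supports, and well-separated off-grid sources under an unknown band-limited kernel, assuming Gaussian amplitudes and explicit imbalance and aperiodicity conditions. An exactly constant rate is not covered.

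## 1 Introduction

Let $G=\mathbb Z_m^d$ and $n=m^d$. Given
$$y_i=a\circledast x_i\in\mathbb R^G,\qquad i=1,\dots,p, \tag{1}$$
we want to find the kernel $a$ and the sparse inputs $x_i$. The usual theory makes every position equally likely to carry a spike. The motivating applications rarely have this symmetry.

- **Microscopy.** Fluorophores blink where the specimen is, under illumination that varies across the field.
- **Neuroscience.** Firing rates drift during a trial.

We show that this lack of symmetry is a computational resource.

**Table 1.** Guarantees for MCS-BD. Earlier bounds suppress their dependence on the conditioning of $a$, while ours have no such dependence. The input models differ.

| Method | Inputs | Kernel | Channels |
|---|---|---|---|
| Wang–Chi [WC16] | uniform rate $O(n^{-1/2})$ | near an impulse | $\tilde O(n)$ |
| Li–Bresler [LB18] | uniform constant rate | invertible | $\tilde O(n^9)$, approximate recovery |
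| Qu–Li–Zhu [QLZ19] | uniform constant rate | invertible | $\tilde O(n^5)$ |
| Shi–Chi [SC19] | uniform constant rate | invertible | $\tilde O(n^{4.5})$ |
| **This paper**, $d=1$ | generic $C^2$ rate profile | invertible | $O(\log^2n)$ |
| **This paper**, $d\ge2$ | generic continuous rate profile | invertible | $O(\log n)$ |

**Prior arts on MCS-BD.** Wang and Chi [WC16] find the inverse kernel by a linear program, which needs very sparse inputs and a kernel close to an impulse. Nonconvex methods on the sphere [LB18, QLZ19, SC19] remove both restrictions, at the cost of a large power of $n$. Qu, Li and Zhu [QLZ19] run gradient descent on a Huber loss and round the result by linear programming. Their simulations, and a microscopy experiment with far fewer frames than pixels, led them to conjecture that polylogarithmically many channels suffice. The gap matters most in imaging, where even $p=n$ is unrealistic.

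**Contributions of this paper.** Our main result is the following.

> For Bernoulli–Gaussian inputs whose rate follows a generic unknown profile, every invertible kernel can be recovered exactly, in polynomial time, from $O(\log^2 n)$ noiseless channels. For images, $O(\log n)$ suffice.

An arbitrarily small fixed tilt of a constant rate is enough, and the rate may take any values below one. For images the supports need not be random. They may be correlated or identical across frames, provided they are unbalanced and far from periodic. With well-separated sources, the method also works off the grid, for a band-limited point spread function with no parametric or subspace model.

The conjecture of [QLZ19] concerns an exactly constant rate and their own algorithm. We do not settle that statement.

**Organization and notations.** Section 2 gives the model, Section 3 the results, and Section 4 the related work. Appendix A fixes notation, and the remaining appendices contain the proofs.

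## 2 Problem Formulation

### 2.1 Assumptions and Intrinsic Properties

**Assumptions.** Put $e_f(t)=\exp(2\pi\mathrm i f\cdot t/m)$ and $\hat v(f)=\sum_tv(t)\overline{e_f(t)}$.

1. *Invertible kernel.* The kernel is real, and $\hat a$ has no zeros.
2. *Gaussian amplitudes.* We have $x_i=\sigma_i\odot g_i$, where $\sigma_i\in[0,1]^G$ is unknown and the $g_i$ are independent standard Gaussian vectors.

In the *profile model* $\mathcal{BG}(V)$, a continuous function $V:[0,1]^d\to[0,1)$ is fixed. The $\sigma_i(t)$, for $t\in\{0,\dots,m-1\}^d$, are independent Bernoulli variables of mean $V(t/m)$, independent of the $g_i$. Constant $V$ is the model of [QLZ19].

We also allow deterministic $\sigma_i$. Our method uses $p_1$ channels in Phase 1 and $p_2$ other channels in Phase 2, with $p_2$ even. Define
$$\Gamma_i(\omega)=\frac1n\sum_t\sigma_i(t)^2\,\overline{e_\omega(t)},\qquad \Gamma=\frac1{p_1}\sum_{i\le p_1}\Gamma_i .$$

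- **(A1) Imbalance.** $|\Gamma(\omega)|\ge\gamma$ on a set $\Omega\subset G\setminus\{0\}$ that generates $G$.
- **(A2) Aperiodicity.** For each Phase 2 channel and each $\tau\ne0$,
$$\nu_i(\tau):=\frac1n\sum_{t:\,\sigma_i(t)=0}\sigma_i(t-\tau)^2\ge\nu .$$

For binary $\sigma_i$, (A2) says that every nonzero shift moves at least $\nu n$ points off the support. We measure $\Omega$ by
$$\mathcal R(\Omega)=\frac{|\Omega|}n\sum_{\tau\ne0}\frac1{\lambda(\tau)},\qquad \lambda(\tau)=\sum_{\omega\in\Omega}|e_\tau(\omega)-1|^2 .$$
For the standard basis, $\lambda(\tau)\ge16|\tau|^2/m^2$. Hence $\mathcal R$ is $O(n)$, $O(\log n)$ and $O(1)$ for $d=1$, $d=2$ and $d\ge3$ respectively.

**Intrinsic symmetry.** Let $\mathrm s_\ell v=v(\cdot-\ell)$. The data cannot distinguish $(a,x_i)$ from $(\alpha\,\mathrm s_\ell a,\ \alpha^{-1}\mathrm s_{-\ell}x_i)$, so recovery is always meant up to scale and shift. Let $\delta_0$ be the unit impulse. We call a real $b$ an *$\varepsilon$-anchor* if
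$$b=\alpha\,(\mathrm s_\ell a)\circledast r\qquad\text{for some }\alpha\ne0,\ \ell,\ \text{and }\|r-\delta_0\|\le\varepsilon .$$

### 2.2 A Two-Phase Formulation

Let $X_i=n^{-1/2}\hat x_i$ and $Y_i=n^{-1/2}\hat y_i$. Phase 1 builds an anchor from the cross-spectra
$$W_\omega(f)=\frac1{p_1}\sum_{i\le p_1}Y_i(f+\omega)\overline{Y_i(f)}=\hat a(f+\omega)\,\overline{\hat a(f)}\,S_\omega(f), \tag{2}$$
where $S_\omega$ is the same average formed from the $X_i$. We have $\mathbb ES_\omega(f)=\Gamma(\omega)$ for every $f$. Under (A1), the data therefore give noisy phase increments of $\hat a$, up to one unknown constant for each $\omega$.

Given an anchor $b$, Phase 2 solves the linear program
$$\min_h\ \sum_{i\in\text{Phase 2}}\|h\circledast y_i\|_1\qquad\text{s.t.}\quad (h\circledast b)(0)=1. \tag{3}$$
We call (3) *exact* if its unique solution is the inverse of $a$, up to scale and shift. That solution also gives every $x_i$.

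## 3 Main Results and Analysis

**Theorem 3.1 (Generic profiles).** *Let $a$ be invertible and let the inputs follow $\mathcal{BG}(V)$. Assume one of the following.*

*(a) $d\ge2$, and $V$, viewed on the torus $\mathbb R^d/\mathbb Z^d$, is not almost everywhere invariant under any nonzero translation.*

*(b) $d=1$, $V\in C^2[0,1]$, and $V(0)\ne V(1)$.*

*There is a constant $C_V$ with the following property. Suppose $n\ge C_V$, and $p\ge C_V\log n$ in case (a) or $p\ge C_V\log^2n$ in case (b). Then a polynomial-time algorithm that does not know $V$ produces a vector $b$ for which (3) is exact with probability at least $0.9$.*

**Theorem 3.2 (Deterministic supports).** *Let $a$ be invertible and let the $\sigma_i$ be deterministic. Assume (A1) for a given $\Omega$, and (A2). If*
$$p_1\ge C_\nu\,\gamma^{-2}\big(\log n+\mathcal R(\Omega)\big),\qquad p_2\ge C_\nu\log n,$$
*then (3), with the anchor of Section 3.1, is exact with probability at least $0.9$.*

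**Remark 1.**

- *Conditions.* Hypotheses (a) and (b) each hold on an open dense set of the corresponding profiles. No position is required to be inactive in all channels.
- *Sample complexity.* For the ramp $V(u)=\theta+\gamma u$, with $\theta\in(0,1)$ and $0<\gamma\le(1-\theta)/2$, Propositions 3.5 and 3.7 give $p=O_\theta(\gamma^{-2}\log^2n)$. This is sublinear whenever $\gamma\gg n^{-1/2}\log n$.
- *Confidence.* Repetition on fresh channels, followed by a majority vote, makes the failure probability exponentially small in the number of repetitions.

For the off-grid result, let $m$ be odd, $n=m^2$, $\mathbb T=(\mathbb R/m\mathbb Z)^2$, and $\mathcal F=\{f\in\mathbb Z^2:\|f\|_\infty<m/2\}$. The inputs are the measures $x_i=\sum_{t\in T_i}g_i(t)\delta_t$, with deterministic sets $T_i\subset\mathbb T$ and independent standard Gaussian $g_i(t)$. We observe $\hat y_i=\hat a\hat x_i$ on $\mathcal F$ only. Define $\Gamma$ as before, summing over $T_i$ with $\sigma_i=1$.

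**Theorem 3.3 (Blind super-resolution).** *There are absolute constants $\Delta,\beta>0$ for which the following holds. Suppose that $a$ is real, that $\hat a$ has no zeros on $\mathcal F$, and that:*

1. *each $T_i$ is $\Delta$-separated and has at least $\nu n$ points;*
2. *for each $i$ and each unit square $Q$, at most $\beta|T_i|$ ordered pairs $t\ne t'$ in $T_i$ satisfy $t-t'\in Q$;*
3. *$|\Gamma(1,0)|\ge\gamma$ and $|\Gamma(0,1)|\ge\gamma$.*

*If $p_1\ge C_\nu\gamma^{-2}\log^4n$ and $C_\nu\log^3n\le p_2\le n$, then with probability at least $0.9$ the convex program (10) recovers $\hat a$ on $\mathcal F$ exactly, up to scale and translation. All source positions and amplitudes are then recovered exactly by total variation minimization.*

**Remark 2.** These conditions allow constant density. For example, take a $\Delta$-separated set of at least $cn$ sites and activate each independently with probability $\beta/2$. Conditions 1 and 2 then hold with high probability, by the bounded differences inequality. Sources in different frames may be arbitrarily close.

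### 3.1 Phase 1: Finding an anchor by synchronization

Write $\nabla_\omega\phi(f)=\phi(f+\omega)-\phi(f)$ and $U_\omega=W_\omega/|W_\omega|$. For $\omega,\omega'\in\Omega$, proceed as follows.

1. Compute $F_{\omega\omega'}(f)=\operatorname{Arg}\big[U_\omega(f)\,U_{\omega'}(f+\omega)\,\overline{U_\omega(f+\omega')}\,\overline{U_{\omega'}(f)}\big]$. The kernel cancels in this product.
2. Find the real solution $\xi$ of least norm to $\nabla_\omega\xi_{\omega'}-\nabla_{\omega'}\xi_\omega=F_{\omega\omega'}$.
3. Find $u$ with $u(0)=1$, and constants $\kappa_\omega$, such that $u(f+\omega)=\kappa_\omega U_\omega(f)e^{-\mathrm i\xi_\omega(f)}u(f)$ for all $f$ and $\omega$. Output $\hat b=\sqrt{W_0}\,u$.

Step 2 is diagonalized by the FFT. Step 3 asks for a common eigenvector of commuting unitary matrices. For the standard basis, the product along an axis gives $\kappa_\omega^m$, and any $m$-th root will do.

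**Proposition 3.4.** *Assume (A1) and let $\varepsilon\in(0,1)$. If $p_1\ge C\varepsilon^{-2}\gamma^{-2}(\log n+\mathcal R(\Omega))$, then $b$ is an $\varepsilon$-anchor with probability at least $0.99$.*

In one dimension, errors between adjacent frequencies accumulate like a random walk, and this bound is of order $n$. However, a profile with $V(0)\ne V(1)$ has a jump on the circle. Frequencies at distance $\omega$ then have correlation of order $1/|\omega|$. These correlations are individually too weak to measure. Pooled over two adjacent blocks, they determine the relative phase of the blocks with an accuracy independent of block length. Appendix C merges blocks in this way along a binary tree.

**Proposition 3.5.** *In case (b) of Theorem 3.1, put $J=V(0)-V(1)$ and $B=\|V''\|_\infty/|J|$. Let $L$ be an integer with $C_\varepsilon(1+B)\le L\le n/10$. If $p_1\ge C_\varepsilon L^2J^{-2}\log^2n$, then the algorithm of Appendix C, whose only parameter is $L$, returns an $\varepsilon$-anchor with probability at least $0.99$.*

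Proposition 3.4 does not require the inputs to have zeros. In that generality it is optimal for $d=1,2$.

**Proposition 3.6.** *Suppose all $\sigma_i$ equal a known $\sigma$, where $\sigma^2\in[1/2,1]$ changes by at most $\gamma/m$ between neighbors in $G$. Let $a$ be uniformly distributed among real kernels with $|\hat a|\equiv1$. Suppose $\gamma^2p=o(n)$ with $d=1$, or $\gamma^2p=o(\log n)$ with $d=2$. Then every unit-norm estimator $b$ satisfies $\mathbb E\max_\ell|\langle b,\mathrm s_\ell a\rangle|\to0$.*

This lower bound concerns dense inputs. It does not restrict methods that exploit sparsity.

### 3.2 Phase 2: Exact solutions via LP rounding

An anchor of constant accuracy is enough.

**Proposition 3.7.** *Assume (A2). There are $\varepsilon_\nu,C_\nu>0$ such that, if $b$ is a fixed $\varepsilon_\nu$-anchor and $p_2\ge C_\nu\log n$, then (3) is exact with probability at least $0.95$.*

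**Remark 3.** The proof also gives the sharpness bound (9). Substitute $\hat h=W_0^{-1/2}\hat h'$, which is the preconditioner of [QLZ19]. With high probability, the ratio of the Lipschitz constant to the sharpness constant is then $O_\nu(\sqrt{np_2})$. The subgradient method with geometrically decreasing steps [Gof77] thus finds $a\circledast h$ to relative accuracy $\epsilon$ in $O_\nu(np_2\log(1/\epsilon))$ iterations, each costing $O(np_2\log n)$.

## 4 Discussion and Conclusion

### 4.1 Relation to the literature

**Second-order methods.** Reading phase increments from cross-spectra is the idea of Knox and Thompson [KT74]. Logarithmic error growth in planar phase integration is classical [Fri77]. Abbe et al. [AMM+17] study synchronization on grids with independent edge noise, and Proposition 3.6 uses a Mermin–Wagner argument like theirs. Nonstationary inputs have also been used for channel identification [SG98, ZSS25]. In our setting the profile is unknown, and the errors on all edges are dependent because they come from the same few inputs. Lemma B.1 and Appendix C handle these difficulties.

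**Structured inputs and kernels.** Few channels were known to suffice when the inputs vanish on a large known set [XLTK95], or are sparse in known random dictionaries [AD16]. We use no such side information. For an unknown common support, identifiability is studied in [LLB15] and a nonconvex method in [WGY+26]. The off-grid results of [Chi16, YTW16] place the point spread function in a known low-dimensional subspace.

**Rounding.** The anchored program (3) follows [WC16, QLZ19]. We analyze it with Gross's golfing scheme [Gro11]. Off the grid, we combine this with interpolation certificates of the kind introduced in [CF14].

### 4.2 Future directions

**The constant rate.** The cross-spectra have mean zero in this case, and our method does not apply. Our results suggest that exact uniformity may itself be the obstacle to small sample sizes.

**Fewer channels.** Proposition 3.6 leaves open whether a bounded number of frames suffices for an efficient method that uses sparsity during synchronization.

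**Noise and positivity.** We assume noiseless data and centered amplitudes. A complete theory for fluorescence imaging would need photon noise and positive amplitudes.

# Appendices

## A Basic Notations and Tools

Constants $C,c$ depend only on $d$ and on their subscripts. Distances on tori are cyclic, and $\operatorname{avg}$ denotes a uniform average. An unmarked norm is Euclidean, so $\|v\|^2=\operatorname{avg}_f|\hat v(f)|^2$. We write $C_i$ for convolution by $x_i$ and $C_i^*$ for its adjoint. We use four standard facts.

**(T1)** Consider the average of $p$ independent quadratic forms, each with a complex matrix of Frobenius norm $O(1)$, in independent centered $O(1)$-subgaussian variables. It deviates from its mean by more than $u\le1$ with probability at most $4e^{-cpu^2}$. This follows from the Hanson–Wright inequality [RV13], and applies in particular to each $S_\omega(f)$.

**(T2)** For a standard Gaussian vector $g$, $\operatorname{Var}H(g)\le\mathbb E\|\nabla H(g)\|^2$. For independent centered Gaussian vectors $\zeta,\zeta'$ with covariances $\Sigma,\Sigma'$,
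$$\mathbb EH(\zeta)-\mathbb EH(\zeta')=\tfrac12\int_0^1\big\langle\Sigma-\Sigma',\ \mathbb E\nabla^2H(\sqrt u\,\zeta+\sqrt{1-u}\,\zeta')\big\rangle\,du .$$

**(T3)** Centered complex Gaussian variables satisfy $\mathbb E|\zeta|^2|\zeta'|^2\le3\,\mathbb E|\zeta|^2\,\mathbb E|\zeta'|^2$.

**(T4)** If $A_1,\dots,A_p$ are independent symmetric matrices of size at most $n$, and $\mathbb Ee^{-sA_i}\preceq e^{-\alpha}I$ for some $s>0$, then $\mathbb P(\lambda_{\min}(\sum_iA_i)\le u)\le ne^{su-p\alpha}$ [Tro12, Theorem 3.6].

## B Synchronization: Proof of Proposition 3.4

Write $p=p_1$. On the grid, set $\mathcal F=T_i=G$. Parseval's identity gives, for $j\in\{1,2\}$ and every $\omega$,
$$\sum_{f\in\mathcal F}\Big|\sum_{t\in T_i}v_t\,e_{jf+\omega}(t)\Big|^2\le Cn\|v\|^2. \tag{4}$$
The next lemma uses only (4) and $|T_i|\le n$, so it will also apply off the grid.

Fix a smooth, compactly supported $\Psi:\mathbb C\to\mathbb R$ with $\Psi(z)=\operatorname{Arg}(1+z)$ for $|z|\le1/2$. Put $Z_\omega=S_\omega/\Gamma(\omega)-1$ and $\eta_\omega=\Psi(Z_\omega)$.

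**Lemma B.1.** *If $|\Gamma(\omega)|\ge\gamma$ and $p\gamma^2\ge1$, there is a real number $\mu_\omega$ such that every deterministic $\psi:\mathcal F\to\mathbb C$ with $|\psi|\le1$ satisfies*
$$\mathbb E\big|\operatorname{avg}_f\psi(f)\,(\eta_\omega(f)-\mu_\omega)\big|^2\le\frac C{n\gamma^2p}.$$

**Proof.** Call the average $H$, and view it as a function of $g=(g_i)_i$.

*Variance.* By Cauchy–Schwarz and (4), its derivative in a direction $\dot g$ has modulus at most
$$\frac C{n\gamma p}\sum_{i,f}\Big(|\dot X_i(f+\omega)||X_i(f)|+|X_i(f+\omega)||\dot X_i(f)|\Big)\le\frac{C\|\dot g\|\|g\|}{n\gamma p}.$$
Since $\mathbb E\|g\|^2\le np$, (T2) gives $\operatorname{Var}H\le C/(n\gamma^2p)$.

*Mean.* Fix $f$ and let $\zeta_i=(X_i(f+\omega),X_i(f))$. Then
$$Z_\omega(f)=\sum_i\pi_i(\zeta_i),\qquad \pi_i(z_1,z_2)=\frac{z_1\bar z_2-\Gamma_i(\omega)}{p\,\Gamma(\omega)} .$$
Let the $\zeta_i'$ be independent circularly symmetric Gaussian vectors with the same Hermitian covariances as the $\zeta_i$. Their laws do not depend on $f$. Define $\mu_\omega=\mathbb E\Psi(\sum_i\pi_i(\zeta_i'))$.

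The pseudo-covariance of $\zeta_i$ has entries $\Gamma_i(2f+j\omega)$, $j=0,1,2$. So the real covariances of $\zeta_i$ and $\zeta'_i$ differ by at most $C\epsilon_i(f)$, where $\epsilon_i(f)=\sum_{j=0}^2|\Gamma_i(2f+j\omega)|$.

Replace $\zeta_i$ by $\zeta_i'$ one index at a time, conditioning on the sum $z$ of the other terms. Both $\pi_i(\zeta_i)$ and $\pi_i(\zeta_i')$ have mean zero. It therefore suffices to compare the expectations of
$$\zeta\mapsto\Psi(z+\pi_i(\zeta))-D\Psi(z)[\pi_i(\zeta)].$$
The Hessian of this function is bounded by $C(1+|\zeta|^2)/(p\gamma)^2$. By (T2),
$$|\mathbb E\eta_\omega(f)-\mu_\omega|\le\frac C{(p\gamma)^2}\sum_i\epsilon_i(f).$$
Applying (4) to $v=\sigma_i^2/n$ gives $\operatorname{avg}_f\epsilon_i(f)\le Cn^{-1/2}$. Hence $|\mathbb EH|^2\le C/(n\gamma^4p^2)\le C/(n\gamma^2p)$. ∎

**The output of the algorithm.** By (T1), with probability at least $0.995$ we have $|Z_\omega(f)|\le1/2$ for all $f$ and all $\omega\in\Omega\cup\{0\}$. On this event $|\eta_\omega|\le\pi/6$. A signed sum of four such terms lies in $(-\pi,\pi)$, so (2) gives the identity of real numbers
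$$F_{\omega\omega'}=\nabla_\omega\eta_{\omega'}-\nabla_{\omega'}\eta_\omega .$$
Thus $\eta-\xi$ is the orthogonal projection of $\eta$ onto the fields for which this expression vanishes.

Expand a field in the characters $e_\tau(f)$. For $\tau\ne0$, the vector $(e_\tau(\omega)-1)_{\omega\in\Omega}$ is nonzero, because $\Omega$ generates $G$. The expression vanishes exactly when, for each $\tau\ne0$, the $\tau$-th coefficient of the field is parallel to this vector. These fields are therefore the sums of a gradient and a constant field. Consequently
$$\eta_\omega-\xi_\omega=\nabla_\omega\chi+\operatorname{avg}\eta_\omega,$$
where $\chi$ is the mean-zero minimizer of $\sum_\omega\|\nabla_\omega\chi-\eta_\omega\|^2$.

The inputs are real, so $\eta_\omega(-f-\omega)=\eta_\omega(f)$. Then $-\chi(-f)$ is also a minimizer, and uniqueness shows that $\chi$ is odd.

Put $u_0=e^{\mathrm i\chi}\hat a/|\hat a|$, so that $u_0(0)=\pm1$. The equations of Step 3 say precisely that $u/u_0$ is an eigenfunction of every translation by an element of $\Omega$. Their solutions are therefore $u=\pm u_0\overline{e_\ell}$, for $\ell\in G$. It follows that
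$$b=\pm\sqrt{\Gamma(0)}\,(\mathrm s_\ell a)\circledast r,\qquad \hat r=\sqrt{1+Z_0}\;e^{\mathrm i\chi}.$$
Here $r$ is real, and $|\hat r-1|\le|Z_0|+|\chi|$.

**The size of the error.** Through $\Psi$, the function $\chi$ is defined on the whole probability space. For $\tau\ne0$, the normal equations and Cauchy–Schwarz give
$$|\operatorname{avg}\chi\overline{e_\tau}|^2\le\frac1{\lambda(\tau)}\sum_{\omega\in\Omega}|\operatorname{avg}\eta_\omega\overline{e_\tau}|^2 .$$
Lemma B.1 with $\psi=\overline{e_\tau}$ yields $\mathbb E\operatorname{avg}\chi^2\le C\mathcal R(\Omega)/(\gamma^2p)$. Since $\Gamma(0)\ge\gamma$, we also have $\mathbb EZ_0(f)^2\le C/(\gamma^2p)$. Markov's inequality completes the proof. ∎

## C One Dimension: Proof of Proposition 3.5

Expectations in this appendix include the supports. Let $\bar\Gamma=\mathbb E\Gamma_i$ and $D(\omega)=n(1-e^{-2\pi\mathrm i\omega/n})$, so that $4|\omega|\le|D(\omega)|\le2\pi|\omega|$. With $d_t=V(t/n)-V((t-1)/n)$, summation by parts gives
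$$D(\omega)\bar\Gamma(\omega)=J+\sum_{t=1}^nd_t\,e^{-2\pi\mathrm i\omega t/n}.$$
The cyclic total variation of $(d_t)$ is at most $2\|V''\|_\infty/n$. A second summation by parts gives
$$\big|D(\omega)\bar\Gamma(\omega)/J-1\big|\le\frac B{2|\omega|},\qquad\omega\ne0. \tag{5}$$
In particular, $\bar\Gamma(0)\ge|\bar\Gamma(L)|\ge c|J|/L$.

**Algorithm.** Halve $\{0,\dots,n-1\}$ as evenly as possible $k_*=\lfloor\log_2(n/L)\rfloor$ times. The resulting intervals, called leaves, have lengths in $[L,2L]$. Divide the channels into batches $0,\dots,k_*$ of size $p_0=\lfloor p_1/(k_*+1)\rfloor$. Define
$$w(f)^2=\operatorname{avg}_{i\in\text{batch }0}|Y_i(f)|^2,\qquad E_k(f,f')=D(f-f')\operatorname{avg}_{i\in\text{batch }k}Y_i(f)\overline{Y_i(f')} .$$

1. Let $\varsigma$ be the sign of $\operatorname{Re}\big[E_0(2L,L)\,E_0(L,0)\,\overline{E_0(2L,0)}\big]$.
2. For $f$ in a leaf $I$, let $\phi(f)$ be the phase of $E_0(f,\min I-L)$. (The phase of $z$ is $z/|z|$.)
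3. For $k=1,\dots,k_*$, and each pair of siblings $I,I'$ merged at height $k$, multiply $\phi$ on $I$ by the phase of
$$H=\varsigma\operatorname{avg}_{f\in I,\,f'\in I'}\frac{\overline{\phi(f)}\,\phi(f')\,E_k(f,f')}{w(f)w(f')} .$$
4. Divide $\phi$ by a square root of the phase of $\operatorname{avg}_f\phi(f)\phi(-f)$. Output the real part of the inverse transform of $w\phi$.

**The leaves.** Let $\epsilon_1=c\varepsilon^2$, with $c$ small. By (T1), with probability at least $0.995$, all averages of $X_i(f)\overline{X_i(f')}$ over batch 0 lie within $c\epsilon_1|J|/L$ of their means. Together with (5), this gives
$$w(f)^2=\bar\Gamma(0)|\hat a(f)|^2(1+O(\epsilon_1)),\qquad E_0(f,f')=J\,\hat a(f)\overline{\hat a(f')}\,(1+O(\epsilon_1)),$$
the second for $L\le|f-f'|\le3L$. Hence $\varsigma=\operatorname{sign}J$.

We track
$$z(f)=\sqrt{\bar\Gamma(0)}\;\hat a(f)\overline{\phi(f)}/w(f),\qquad M_I=\operatorname{avg}_{f\in I}z(f).$$
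Throughout the algorithm, $|z|=1+O(\epsilon_1)$. After Step 2, every leaf has $|M_I|\ge1-C\epsilon_1$.

**One merge.** Condition on the earlier batches, and write
$$\bar\Gamma(0)H/|J|=M_I\overline{M_{I'}}+N'+N,$$
where $N'$ is the bias and $N$ has mean zero. The intervals have lengths in $[2^{k-1}L,2^kL]$. At most $2j$ pairs in $I\times I'$ have cyclic distance $j$. Thus (5) gives $|N'|\le CB/(2^kL)$.

The variable $JN$ is a centered average of $p_0$ quadratic forms in the $x_i$. In the orthonormal Fourier basis, their common matrix has entries
$$\frac{z(f)\overline{z(f')}\,D(f-f')}{|I||I'|},\qquad f\in I,\ f'\in I'.$$
Its Frobenius norm is $O(1)$, uniformly in $k$. By (T1),
$$\mathbb E\big[\exp\big(cp_0J^2\min(1,|N|^2)\big)\ \big|\ \text{earlier batches}\big]\le5. \tag{6}$$

Suppose $|M_I|,|M_{I'}|\ge1/2$. After the update, the angle $\vartheta$ between them satisfies $|e^{\mathrm i\vartheta}-1|\le8|N+N'|$. Projecting onto the direction of $M_{I'}$ gives
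$$|M_{I\cup I'}|\ge\frac{|I||M_I|+|I'||M_{I'}|}{|I|+|I'|}-C\big(\min(1,|N|^2)+|N'|^2\big). \tag{7}$$

**All merges.** Iterate (6) along a path from a leaf to the root, and take a union bound over leaves. With probability at least $0.995$, the losses in (7) sum along every path to at most
$$\frac{C\log n}{p_0J^2}+\frac{CB^2}{L^2}\le\epsilon_1 .$$
By induction on height, $|M_I|$ is at least $1-C\epsilon_1$ minus an average of partial path sums. In particular, it stays above $1/2$, so (7) continues to apply.

At the root, $|M|\ge1-C\epsilon_1$ and $|z|\le1+C\epsilon_1$, so $\operatorname{avg}|z-M|^2\le C\epsilon_1$. Thus $\phi$ is within $O(\sqrt{\epsilon_1})$, in root mean square, of $\zeta\hat a/|\hat a|$ for a constant $\zeta$ of modulus one. Since $\hat a(f)\hat a(-f)>0$, the average in Step 4 is $\zeta^2+O(\sqrt{\epsilon_1})$. That step therefore removes $\zeta$ up to sign. Taking the real part replaces $r$ by $\operatorname{Re}r$, which does not increase $\|r-\delta_0\|$. ∎

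## D LP Rounding: Proof of Proposition 3.7

Let $P_i$ be the coordinate projection onto $\{t:\sigma_i(t)=0\}$, and let $H_0=\{v:v(0)=0\}$. For a group of $p$ channels satisfying (A2), put
$$\Phi(v)=\frac1{np}\sum_i\|P_iC_iv\|_1 .$$

**Lemma D.1.** *Fix $\rho\in H_0$, and let $p\ge C_\nu\log n$. With probability at least $0.99$, every $v\in H_0$ satisfies*
$$\Phi(v)\ge\sqrt{\nu/(4np)}\,\|v\|,\qquad|\langle\rho,v\rangle|\le C_\nu\|\rho\|\,\Phi(v). \tag{8}$$

**Proof.** The positive semidefinite matrix $A_i=C_i^*P_iC_i/n$ annihilates $\delta_0$, so we regard it as acting on $H_0$. There $\mathbb EA_i=\operatorname{diag}(\nu_i(\tau))\succeq\nu I$. Applying (T3) at each frequency gives
$$\mathbb E\|A_iv\|^2\le\tfrac3n\,\mathbb E\|P_iC_iv\|^2\le3\|v\|^2 .$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain $\mathbb Ee^{-\nu A_i/3}\preceq(1-\nu^2/6)I$. By (T4), $\sum_iA_i\succeq(p\nu/4)I$ except with probability $ne^{-p\nu^2/12}$. As $\|\cdot\|_1\ge\|\cdot\|$, the first bound follows.

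For the second, take disjoint batches $\mathcal B_k$ of sizes $\lceil p/(4k^2)\rceil$, for $k\le k_*=\lfloor p/2\rfloor$. Their total size is at most $p$. Set $\rho_0=\rho$. For $i\in\mathcal B_k$, let $w_i$ be $P_iC_i\rho_{k-1}$ with its entries clipped at $\pm C_0\sqrt k\,\|\rho_{k-1}\|$. Define
$$\rho_k=\rho_{k-1}-\frac\nu{3n}\operatorname{avg}_{i\in\mathcal B_k}C_i^*w_i .$$
We have $\rho_k\in H_0$, because $w_i$ vanishes on the support of $x_i$.

Condition on $\rho_{k-1}$. Without clipping, the two moment bounds on $A_i$ would give $\mathbb E\|\rho_k\|^2\le(1-\nu^2/3)\|\rho_{k-1}\|^2$. Let $w_i'=P_iC_i\rho_{k-1}-w_i$ be the clipped part. Cauchy–Schwarz at each frequency gives
$$\Big\|\frac1n\operatorname{avg}_iC_i^*w_i'\Big\|^2\le\Lambda\operatorname{avg}_{i,t}w_i'(t)^2,\qquad\Lambda=\max_f\operatorname{avg}_{i\in\mathcal B_k}|X_i(f)|^2 .$$

From $\mathbb Ee^{|X_i(f)|^2/4}\le\sqrt2$ and a union bound,
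$$(\mathbb E\Lambda^2)^{1/2}\le C(1+\log n/|\mathcal B_k|)\le Ck^2 .$$
Each entry of $P_iC_i\rho_{k-1}$ is Gaussian with variance at most $\|\rho_{k-1}\|^2$. Hence $\mathbb Ew_i'(t)^4\le Ce^{-C_0^2k/4}\|\rho_{k-1}\|^4$. The root mean square effect of clipping is therefore at most $Cke^{-C_0^2k/16}\|\rho_{k-1}\|$. Choosing $C_0$ large in terms of $\nu$, we conclude that
$$(\mathbb E\|\rho_k\|^2)^{1/2}\le(1-\nu^2/12)^k\|\rho\| .$$

Telescoping the recursion gives, for every $v$,
$$|\langle\rho,v\rangle|\le\|\rho_{k_*}\|\|v\|+\Big(\sum_k4C_0k^{5/2}\|\rho_{k-1}\|\Big)\Phi(v).$$
The sum in parentheses has expectation at most $C_\nu\|\rho\|$. Also $\mathbb E\|\rho_{k_*}\|\le\|\rho\|/\sqrt{np}$. Markov's inequality and the first bound in (8) finish the proof. ∎

**Proof of Proposition 3.7.** Write $b=\alpha(\mathrm s_\ell a)\circledast r$, and rescale so that $r(0)=1$. Then $r(-\cdot)=\delta_0+r'$, where $r'\in H_0$ and $\|r'\|\le2\varepsilon_\nu$. In the variable $q=\alpha(\mathrm s_\ell a)\circledast h$, the objective of (3) is proportional to $\sum_i\|C_iq\|_1$. The feasible points are
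$$q=(1-\langle r',v\rangle)\delta_0+v,\qquad v\in H_0 .$$

Split the channels into halves $j=1,2$ of size $p=p_2/2$. Let $\zeta_j(q)=\frac1{np}\sum_i\|C_iq\|_1$, summed over half $j$. The inequality $\|C_iq\|_1\ge\langle\operatorname{sign}x_i,C_iq\rangle+\|P_iC_iv\|_1$ gives
$$\zeta_j(q)-\zeta_j(\delta_0)\ge\Phi_j(v)-\langle\rho^{(j)},v\rangle,\qquad\rho^{(j)}=\zeta_j(\delta_0)\,r'-u_j .$$
Here $u_j(0)=0$, and for $\tau\ne0$,
$$u_j(\tau)=\frac1{np}\sum_{i,t}\operatorname{sign}(x_i(t))\,x_i(t-\tau).$$
Each summand is centered and is correlated with at most one other summand. Hence $\mathbb E\|u_j\|^2\le2/p$, and $\mathbb E\|\rho^{(j)}\|\le2\varepsilon_\nu+\sqrt{2/p}$.

The vector $\rho^{(1)}$ is independent of the second half, and $\rho^{(2)}$ is independent of the first. Apply Lemma D.1 to each, using the opposite half. Take $\varepsilon_\nu$ small and $p$ large. By Markov's inequality, with probability at least $0.95$,
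$$|\langle\rho^{(1)},v\rangle|\le\tfrac12\Phi_2(v),\qquad|\langle\rho^{(2)},v\rangle|\le\tfrac12\Phi_1(v)\qquad\text{for all }v\in H_0 .$$
Therefore every feasible $q$ satisfies
$$(\zeta_1+\zeta_2)(q)-(\zeta_1+\zeta_2)(\delta_0)\ge\tfrac12(\Phi_1+\Phi_2)(v)\ge c\sqrt{\nu/(np)}\,\|q-\delta_0\|. \tag{9}$$
So $\delta_0$ is the unique minimizer. ∎

## E Proofs of Theorems 3.1 and 3.2

Theorem 3.2 follows from Propositions 3.4 and 3.7, since the two phases use independent channels.

For Theorem 3.1, discard channels so that $p\le n$, and divide the rest into three groups of essentially equal size. The last group is used for Phase 2. For $\tau\ne0$,
$$\mathbb E\nu_i(\tau)\ge(1-\max V)\operatorname{avg}_tV(t/m)\ge c_V .$$
Changing one support indicator changes $\nu_i(\tau)$ by at most $2/n$. By the bounded differences inequality, (A2) holds with $\nu=c_V/2$ and probability $1-o(1)$. It remains to produce an $\varepsilon_\nu$-anchor.

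**Case (b).** Take $L=\lceil(p/\log^2n)^{1/4}\rceil$. The hypotheses of Proposition 3.5 hold once $C_V$ is large.

**Case (a).** The frequencies at which $V$ has a nonzero Fourier coefficient generate $\mathbb Z^d$. Otherwise the annihilator of the subgroup they generate would contain a nonzero translation fixing $V$. Fix a finite generating set $\Omega_0$ of such nonzero frequencies.

The algorithm sets $\gamma_0=(\log n/p)^{1/5}$, which is small when $C_V$ is large. From the first group it computes
$$\Omega=\big\{\omega\ne0:\ |W_\omega(0)|\ge\gamma_0\sqrt{W_0(0)W_0(\omega)}\big\}.$$
The kernel cancels in this test.

Let $\bar\Gamma=\mathbb E\Gamma_i$. With probability at least $0.99$, every $S_\omega(f)$ of the first group and every $\Gamma(\omega)$ of the second lies within $C\gamma_0^{5/2}$ of $\bar\Gamma(\omega)$. This follows from (T1) and Hoeffding's inequality. On $\Omega_0\cup\{0\}$, the numbers $\bar\Gamma(\omega)$ are Riemann sums converging to nonzero Fourier coefficients of $V$. It follows that $\Omega\supset\Omega_0$, and that the second group satisfies (A1) on $\Omega$ with $\gamma=c_V\gamma_0$.

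Parseval's identity gives $|\Omega|\le\gamma^{-2}$. Each standard basis vector is a fixed integer combination of elements of $\Omega_0$, so $\lambda(\tau)\ge c_V|\tau|^2/m^2$. Thus $\mathcal R(\Omega)=O_V(\gamma_0^{-2}\log n)$. Proposition 3.4 then requires $O_V(\gamma_0^{-4}\log n)=O_V(\gamma_0p)$ channels. The second group supplies them when $\gamma_0$ is small. ∎

## F Off-Grid Recovery: Proof of Theorem 3.3

### F.1 Setting and Phase 1

Let $\mathcal H$ be the space of real trigonometric polynomials on $\mathbb T$ with frequencies in $\mathcal F$. Norms and Fourier coefficients use Lebesgue measure, so again $\|w\|_2^2=\operatorname{avg}_{\mathcal F}|\hat w|^2$. In the definition of an anchor, $\delta_0$ now means the element of $\mathcal H$ whose transform is 1, and $\ell$ ranges over $\mathbb T$. We may assume that $m$ is large.

Convolution with a suitable periodized Schwartz function reproduces $\mathcal H$. This gives the standard bounds
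$$\big\|(\sup\nolimits_Q|\partial w|)_Q\big\|_{\ell^s}\le C\|w\|_s,\qquad s\in\{1,2,\infty\}, \tag{S}$$
where $Q$ runs over a tiling by unit squares and $\partial$ is any derivative of order at most two. For $\Delta\ge2$ we have $|T_i|\le n$. The dual of (S) with $s=2$ gives (4), since $2\mathcal F+\omega$ is covered by four translates of $\mathcal F$. So Lemma B.1 applies.

Run Phase 1 with the standard basis, using only edges and squares inside $\mathcal F$, and with $\kappa_\omega=1$. On a box, a field whose circulation around every square vanishes is a gradient. Hence $\eta_\omega-\xi_\omega=\nabla_\omega\chi+\mu_\omega$, where $\chi$ is the mean-zero least squares potential of $\eta-\mu$. As before, $\chi$ is odd. The constants $\mu_\omega+\operatorname{Arg}\Gamma(\omega)$ contribute a linear phase, which is a translation of $\mathbb T$. So $\hat r=\sqrt{1+Z_0}\,e^{\mathrm i\chi}$ again.

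The graph Laplacian of the box has the product cosine eigenbasis $\varphi_k$, $k\in\{0,\dots,m-1\}^2$, normalized by $\operatorname{avg}\varphi_k^2=1$. Its eigenvalues satisfy $\lambda_k\ge4|k|^2/m^2$, and $\|\nabla_\omega\varphi_k\|_\infty\le2\sqrt{\lambda_k}$. The normal equations read
$$\lambda_k\operatorname{avg}\chi\varphi_k=\frac1n\sum_{\text{edges}}(\eta_\omega-\mu_\omega)\nabla_\omega\varphi_k .$$
Lemma B.1 gives
$$\mathbb E\operatorname{avg}\chi^2\le\frac C{n\gamma^2p_1}\sum_{k\ne0}\frac1{\lambda_k}\le\frac{C\log n}{\gamma^2p_1}.$$
With probability at least $0.99$, we therefore obtain an $\varepsilon$-anchor $b$ with $\varepsilon=c_\nu\log^{-3/2}n$. Condition on it.

### F.2 The convex program

Fix a nonzero smooth radial bump $\varphi\ge0$ supported in the disc of radius $1/2$. Let $K\in\mathcal H$ be proportional to $\sum_f\varphi(f/m)e_f$, with $K(0)=1$. By Poisson summation:

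- $K$ and its derivatives up to order three are $O((1+|t|)^{-3})$;
- $\nabla K(0)=0$ and $\nabla^2K(0)=-\kappa_0I$, with $\kappa_0\asymp1$;
- $|K(t)|\le1-c\min(1,|t|^2)$.

Phase 2 minimizes over $h\in\mathcal H$ and real measures $z_i$:
$$\min\ \sum_i\|z_i\|_{TV}\qquad\text{s.t.}\quad\hat z_i=\hat h\,\hat y_i\ \text{ on }\mathcal F,\qquad(K*b*h)(0)=1. \tag{10}$$

Change variables as in Appendix D, scaling and translating the $z_i$ accordingly. The constraints become $\hat z_i=\hat q\hat x_i$ and $\langle R,q\rangle=1$, where $R=(K*r)(-\cdot)$ and $\|R-K\|_2\le C\varepsilon$. By (S), $R-K$ and its gradient are uniformly $O(\varepsilon)$. So $R$ attains its maximum within $O(\varepsilon)$ of the origin. After adjusting $\ell$ and $\alpha$, we may assume
$$R(0)=1,\qquad\nabla R(0)=0,\qquad\|R-K\|_2\le C\varepsilon .$$
Then $(q,z_i)=(\delta_0,x_i)$ is feasible. Put $H_0=\{\rho\in\mathcal H:\rho(0)=0,\ \nabla\rho(0)=0\}$.

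### F.3 Interpolation in one frame

We drop the frame index on $T$, $g$ and the operators defined here. Let $\mathcal Jw=(w(t),\nabla w(t))_{t\in T}$ and $\mathcal N=\ker\mathcal J\subset\mathcal H$. Define
$$\mathcal E(v_t,v_t')_{t\in T}=\sum_t\mathrm s_t\big(v_tK-\kappa_0^{-1}v_t'\cdot\nabla K\big).$$
The decay of $K$ gives $\|\mathcal{JE}-I\|\le C\Delta^{-3}$ on $\ell^s$, for $s=1,2,\infty$. For large $\Delta$, the map $\mathcal I=\mathcal E(\mathcal{JE})^{-1}$ is thus a right inverse of $\mathcal J$, and $\|\mathcal I-\mathcal E\|_{\ell^s\to L^s}\le C\Delta^{-3}$. The map $P=I-\mathcal{IJ}$ sends $\mathcal H$ into $\mathcal N$ and is bounded in each $L^s$.

Let $M=\operatorname{avg}_{t\in T}\mathrm s_{-t}P\mathrm s_t$. Its range lies in $H_0$. We claim that
$$\|\rho-M\rho\|_s\le C(\beta+\Delta^{-3})\|\rho\|_s\le\tfrac14\|\rho\|_s,\qquad\rho\in H_0,\quad s=1,2. \tag{11}$$
Indeed, $\rho-M\rho=\operatorname{avg}_t\mathrm s_{-t}\mathcal{IJ}\mathrm s_t\rho$. Replacing $\mathcal I$ by $\mathcal E$ costs $C\Delta^{-3}\|\rho\|_s$ and leaves
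$$\frac1{|T|}\sum_{t\ne t'}\mathrm s_{t'-t}\big(\rho(t'-t)K-\kappa_0^{-1}\nabla\rho(t'-t)\cdot\nabla K\big).$$
The terms with $t=t'$ are absent because $\rho\in H_0$. Group the differences $t'-t$ by unit squares. Hypothesis 2, Young's inequality and (S) bound this sum by $C\beta\|\rho\|_s$. This proves (11) for suitable absolute constants $\beta$ and $\Delta$.

Let $K_t^0$ be the image under $\mathcal I$ of the data having value 1 at $t$ and all other entries zero. By (11), we may define
$$\psi=M^{-1}\big(K-\operatorname{avg}_t\mathrm s_{-t}K_t^0\big)\in H_0,\qquad K_t=K_t^0+P\mathrm s_t\psi .$$
Then $\|\psi\|_1\le C\Delta^{-3}$, $\|K_t\|_2\le C$, and
$$\operatorname{avg}_t\mathrm s_{-t}K_t=K. \tag{12}$$

Set $w^0=\sum_t\operatorname{sign}(g(t))K_t$. It takes the values $\operatorname{sign}g(t)$ on $T$, with zero gradient there. By (S), it is uniformly within $C\Delta^{-3}$ of $\sum_t\operatorname{sign}(g(t))\,\mathrm s_tK$. There is an absolute $c_0>0$ such that
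$$w'\in\mathcal N,\ \ \|w'\|_\infty\le c_0\quad\Longrightarrow\quad|w^0+w'|<1\ \text{ outside }T. \tag{13}$$

To check (13), first work within distance 1 of some $t\in T$. The function $w^0+w'-\operatorname{sign}(g(t))\,\mathrm s_tK$ vanishes at $t$ together with its gradient. By (S), its Hessian is $O(c_0+\Delta^{-3})$, so the quadratic decrease of $|K|$ dominates. At any other point, the nearest source contributes at most $1-c$, and everything else contributes $O(c_0+\Delta^{-3})$.

### F.4 The dual certificate

**Lemma F.1.** *Fix $\rho\in H_0$ and a group of $p$ frames, where $C\log n\le p\le n$. With probability at least $0.99$, the map $(w_i')\mapsto\frac1{np}\sum_iC_i^*w_i'$ sends $\prod_i\mathcal N_i$ onto $H_0$, and $\rho$ has a preimage with*
$$\max_i\|w_i'\|_\infty\le C_\nu\log^{3/2}n\;\|\rho\|_2 .$$

**Proof.** Let $A_i=|T_i|^{-1}C_i^*P_iC_i$, acting on $H_0$. Then $\mathbb EA_i=M_i$, and (T3) gives $\mathbb E\|A_i\rho\|_2^2\le C\|\rho\|_2^2$.

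Form $k_*=\lceil10\log n\rceil$ batches of size $p'=\lfloor p/k_*\rfloor$. Put $\rho_0=\rho$ and $\rho_k=(I-\operatorname{avg}_{i\in\text{batch }k}A_i)\rho_{k-1}$. By (11),
$$\mathbb E\|\rho_k\|_2^2\le\big(\tfrac1{16}+C/p'\big)^k\|\rho\|_2^2\le4^{-k}\|\rho\|_2^2 .$$
The linear map $\Pi:\rho\mapsto\rho_{k_*}$ thus has $\mathbb E\|\Pi\|_F^2\le n4^{-k_*}$. So $\|\Pi\|\le1/(2n)$ with probability $1-o(1)$.

For $i$ in batch $k$, define the linear map
$$\mathcal W_i\rho=\frac{np}{p'|T_i|}P_iC_i\rho_{k-1}\in\mathcal N_i,$$
and set $\mathcal W_i=0$ for unused frames. Then $\frac1{np}\sum_iC_i^*\mathcal W_i=I-\Pi$, which proves surjectivity.

Given $\rho_{k-1}$, the field $C_i\rho_{k-1}$ is Gaussian. By (S), its pointwise variance is at most $C\|\rho_{k-1}\|_2^2$, and its supremum is at most twice its maximum on a grid of $O(n)$ points. Summing the Gaussian maximal bounds over batches gives, for every fixed $\rho$,
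$$\mathbb E\max_i\|\mathcal W_i\rho\|_\infty\le C_\nu\log^{3/2}n\;\|\rho\|_2. \tag{14}$$

Take $w_i'=\mathcal W_i(I-\Pi)^{-1}\rho=\mathcal W_i\rho+\mathcal W_i\rho'$, where $\|\rho'\|_2\le\|\rho\|_2/n$. The first term is controlled by (14). The second is at most $\|\rho'\|_2\sum_j\|\mathcal W_iv_j\|_\infty$, for a fixed orthonormal basis $(v_j)$ of $H_0$. This basis has fewer than $n$ elements, so (14) controls that term too. Markov's inequality completes the proof. ∎

**Construction.** Split the Phase 2 frames into halves of size $p=p_2/2$. For half $j$, put
$$\rho^{(j)}=\frac1{np}\sum_i\big(\|g_i\|_1R-C_i^*w_i^0\big)\in H_0 .$$
Each summand is $\|g\|_1(R-K)$ plus
$$\sum_t|g(t)|\,(K-\mathrm s_{-t}K_t)\;-\;\sum_{t\ne t'}g(t')\operatorname{sign}(g(t))\,\mathrm s_{-t'}K_t .$$
By (12), this expression has mean zero. Its expected squared $L^2$ norm is $O(n^2)$, because a term of the double sum is correlated only with itself and its transpose. Hence
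$$\mathbb E\|\rho^{(j)}\|_2\le C(\varepsilon+p^{-1/2}).$$

Apply Lemma F.1 to each $\rho^{(j)}$, using the opposite half. Recall that $\varepsilon=c_\nu\log^{-3/2}n$ and $p_2\ge C_\nu\log^3n$. With probability at least $0.95$, all the corrections satisfy $\|w_i'\|_\infty\le c_0$. By (13), the functions $w_i=w_i^0+w_i'$ equal $\operatorname{sign}g_i$ on $T_i$ and have modulus less than one elsewhere. Moreover,
$$\sum_iC_i^*w_i=\Big(\sum_i\|g_i\|_1\Big)R .$$

**Optimality.** Every feasible point satisfies
$$\sum_i\|z_i\|_{TV}\ge\sum_i\int w_i\,dz_i=\Big\langle\sum_iC_i^*w_i,\ q\Big\rangle=\sum_i\|x_i\|_{TV}.$$

**Uniqueness.** Equality forces each $z_i$ to be supported on $T_i$. Then $q$ is orthogonal to every $C_i^*\mathcal N_i$, and hence to $H_0$ by surjectivity. Using $\langle R,q\rangle=1$, we get $\langle q,\rho\rangle=\rho(0)+v\cdot\nabla\rho(0)$ on $\mathcal H$, for some $v\in\mathbb R^2$. Thus, for every $w\in\mathcal H$,
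$$\int w\,dz_i=\sum_{t\in T_i}g_i(t)\big(w(t)+v\cdot\nabla w(t)\big).$$
Values and gradients on $T_i$ can be prescribed freely. So $v=0$, $z_i=x_i$ and $q=\delta_0$.

The kernel is now known on $\mathcal F$. For any remaining frame, $w_i^0$ and the same interpolation argument show that $x_i$ is the unique measure of least total variation with the observed coefficients. ∎

## G Lower Bound: Proof of Proposition 3.6

For a real odd function $\psi$ on $G$, let $O_\psi$ be the orthogonal map that multiplies Fourier transforms by $e^{\mathrm i\psi}$. The covariance $\Sigma=\operatorname{diag}(\sigma^2)$ has spectrum in $[1/2,1]$, and its entries in the Fourier basis are $\Gamma(f-f')$. So the relative entropy between the data laws for $O_\psi a$ and $a$ is at most
$$Cp\|O_\psi\Sigma O_\psi^*-\Sigma\|_F^2\le Cp\sum_\omega|\Gamma(\omega)|^2\|\nabla_\omega\psi\|^2\le Cp\gamma^2\mathcal D(\psi).$$
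Here $\mathcal D$ is the nearest-neighbor Dirichlet energy. We used $\|\nabla_\omega\psi\|^2\le C|\omega|^2\mathcal D(\psi)$, and the bound $\sum_\omega|\omega|^2|\Gamma(\omega)|^2\le C\gamma^2$ from Parseval's identity.

For a quadruple $\mathbf f$ with $f_1+f_2=f_3+f_4$, put
$$a_{\mathbf f}=\hat a(f_1)\hat a(f_2)\overline{\hat a(f_3)\hat a(f_4)},\qquad m_{\mathbf f}=\mathbb E[a_{\mathbf f}\mid y_1,\dots,y_p].$$
Fix $\epsilon>0$. For all but an $O(\epsilon)$ fraction of quadruples, $f_1$ is at distance at least $3\epsilon m$ from $-f_1,\pm f_2,\pm f_3,\pm f_4$.

For such a quadruple, let $\psi$ be a bump of height $\pi$ and radius $\epsilon m$ at $f_1$, minus its reflection. A linear bump has $\mathcal D=O_\epsilon(1/n)$ when $d=1$. A logarithmic bump has $\mathcal D=O_\epsilon(1/\log n)$ when $d=2$. In both cases the relative entropy tends to zero. The map $O_\psi$ preserves the prior and reverses the sign of $a_{\mathbf f}$. Pinsker's inequality therefore gives $\mathbb E|m_{\mathbf f}|=o(1)$. Letting $\epsilon\to0$, we obtain $\mathbb E\operatorname{avg}_{\mathbf f}|m_{\mathbf f}|\to0$.

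Finally, $\sum_\ell\langle b,\mathrm s_\ell a\rangle^4=\operatorname{avg}_{\mathbf f}a_{\mathbf f}\overline{b_{\mathbf f}}$, with $b_{\mathbf f}$ defined like $a_{\mathbf f}$. The Hausdorff–Young inequality applied to $|\hat b|^{3/2}$ gives
$$\operatorname{avg}_{\mathbf f}|b_{\mathbf f}|^{3/2}\le\big(\operatorname{avg}_f|\hat b(f)|^2\big)^3=1 .$$
Conditioning on the data and using Hölder's inequality with $|m_{\mathbf f}|\le1$, we conclude that
$$\mathbb E\max_\ell\langle b,\mathrm s_\ell a\rangle^4\le\big(\mathbb E\operatorname{avg}_{\mathbf f}|m_{\mathbf f}|^3\big)^{1/3}\to0 .\qquad∎$$
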